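# A Near-Optimal Algorithm for Zeroth-Order Budget Convex Optimization with Many Coupled Low-Dimensional Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize, over a known compact convex set, the average or the maximum of $n$ unknown bounded convex terms with $k$ variables each. More generally, we allow any known convex monotone combination that is 1-Lipschitz in the sup norm. Terms are queried separately, and investing a budget $\mathfrak B$ in a point returns an interval of length at most $c/\mathfrak B^\alpha$ containing the value. We give a deterministic any-time algorithm whose error after a total budget $B$ is $O(c(n/B)^\alpha)$, plus a term that vanishes as the budget becomes finely divisible. The hidden constant depends only on $k$ and $\alpha$. Thus, however the terms are coupled, minimizing the objective costs a constant times what it costs to evaluate all the terms at one point. This rate is optimal for averages and maxima. When the optimizer sets its own budgets and knows the accuracy law, we prove two further results. It can certify any target value within a factor $O(\ln 2n)$ of the cheapest certificate for the instance, up to a start-up cost. With an unknown constraint, the dependence on the range of the terms no longer vanishes, and its exact order is doubly logarithmic. Only evaluation budgets are counted, not computation.

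## 1 Introduction

Suppose that a design is scored by $n$ separate simulations. Each depends on a few design parameters, converges slowly, and reports error bars. How much more simulation time does it take to find the best design than to score a single one?

Bachoc, Cesari, Colomboni and Paudice (2022) answered this question for one simulation and one parameter. In their model, a budget $\mathfrak B$ invested in a point determines the value of a convex function there to within $c/\mathfrak B^\alpha$. After a total budget $B$, their Dyadic Search has error $O(c/B^\alpha)$ plus a term exponentially small in $B/b$, where $b$ is the largest single investment. The Lipschitz constant appears only in the second term. So, with a finely divisible budget, the whole search costs as much as a constant number of evaluations at the final accuracy.

If $n$ such problems are unrelated, one can run $n$ copies of Dyadic Search. Once the terms share variables or resources, refining one of them moves the optimum of all the others. One might then expect each term to need many accurate evaluations. We show that a constant number per term suffices, on average. Our contributions are the following.

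- We design Two-Barrier Search, a deterministic any-time algorithm for $n$ convex terms of $k$ variables under any known convex coupling. Its leading error term is $O(c(n/B)^\alpha)$, with a constant depending only on $k$ and $\alpha$. There is no logarithmic factor, and no dependence on Lipschitz constants or on the geometry of the feasible set (Theorem 1).
- We prove that this term is optimal for sums and maxima, also when the simulations converge at different known speeds. For averages and deterministic algorithms, we match the granularity term as well (Theorem 2).
- When the optimizer chooses the budgets and knows the accuracy law, we compete with a clairvoyant who is given the solution and only has to verify that it meets a target value. For fixed $k$ and $\alpha$ we lose a factor $O(\ln 2n)$, up to a start-up cost (Theorem 3).
- In the same setting, we show that one unknown constraint makes the Lipschitz dependence unavoidable. For fixed $n$, $k$ and $\alpha$, the worst-case price is of order $\ln\ln(\Omega/\varepsilon)$, where $\Omega$ bounds the terms and $\varepsilon$ is the tolerance (Theorem 4).

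**Related Work.** The budget model, and the idea of summing geometrically growing costs over accuracy scales, come from Bachoc et al. (2022). Their later paper (Bachoc et al., 2024) treats several variables by coordinate descent. Carpentier et al. (2026) obtain a logarithm-free rate for univariate stochastic problems. Paing and Jacot (2026) show that minimizing a smooth convex function costs as much as one inexact *gradient*, using randomization and a cost exponent corresponding to $\alpha<1/2$.

Treating our objective as a single black box loses powers of the dimension. Deterministic methods then need nearly quadratically many exact values (Kerger, 2026). Polynomially many queries must also be more accurate than the target by a power of the dimension (Risteski and Li, 2016). Structure helps: Hochbaum and Shanthikumar (1990) solve separable problems under linear constraints, with bounds involving subdeterminants of the constraint matrix.

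The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye (2022). They minimize a sum of convex terms of total dimension $d$ to relative accuracy $\varepsilon$ with $O(d\ln(d/\varepsilon))$ exact subgradients. We take three ideas from them: keeping inner and outer approximations of each epigraph, querying at a center of the outer ones, and measuring the growth of the inner ones by polar volumes. Weighted query counts were introduced into this scheme by Ghadiri et al. (2024).

These results bound the *total* number of calls. Even with a fuzzy substitute for subgradients, such a bound leaves a logarithmic number of calls per term at the final, most expensive accuracy. The budget model requires a bound for *each* accuracy scale. We obtain one from a potential that is bounded by a function of $k$ alone at the start of every scale. We also replace subgradients by a deterministic procedure that uses only fuzzy values. It is related to the reductions from separation to membership of Grötschel et al. (1988) and Lee et al. (2018). Our dependence on $k$ is polynomial, but much worse than that of Dong et al.

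**Outline of the paper.** Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 contain the upper and lower bounds. Section 6 lets the optimizer choose the budgets, and Section 7 concludes. Appendix A contains the full proof of the upper bound.

## 2 Setting

For $i\in[n]$, let $D_i\subset\mathbb R^k$ be a known compact convex set with non-empty interior, and let $f_i\colon D_i\to\mathbb R$ be an unknown bounded convex function. Put
$$\Omega=\max_i\,(\sup f_i-\inf f_i).$$
The feasible set is a known compact convex set $P\subset\prod_iD_i$ that meets $\prod_i\operatorname{int}D_i$. The last condition can always be arranged: replace $D_i$ by the projection of $P$, work in its affine hull, and pad with dummy variables. Shared variables, linear maps and resource constraints are all encoded in $P$.

An *aggregator* is a convex function $H\colon\mathbb R^n\to\mathbb R$ that is nondecreasing in each coordinate and satisfies
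$$H(y+s\mathbf 1)\le H(y)+s\qquad\text{for all }s\ge0 .$$
Weighted averages, the maximum, and the average of the largest few coordinates are examples. Given a known aggregator, we write $f(x)=(f_1(x_1),\dots,f_n(x_n))$ and
$$F(x)=H(f(x)),\qquad F^\star=\inf_{x\in P}F(x).$$
We may assume that $H$ depends on every coordinate. Otherwise we discard the irrelevant terms, project $P$ and renormalize any weights, which only improves the bounds below.

> **Optimization Protocol.** For $t=1,2,\dots$:
> 1. The environment announces a budget $b_t>0$.
> 2. The optimizer invests it in a term $i_t$ and a point $X_t\in D_{i_t}$.
> 3. The environment returns an interval $J_t\ni f_{i_t}(X_t)$.
> 4. The optimizer recommends $R_t\in P$.

Budgets and intervals may be chosen adaptively and adversarially, subject to the following condition.

**Assumption 1.** *There are $c_1,\dots,c_n\ge0$ and $\alpha>0$ such that $|J_t|\le c_{i_t}/\mathfrak B_t^\alpha$ for all $t$, where $\mathfrak B_t$ is the total budget invested in the pair $(i_t,X_t)$ up to time $t$.*

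The case $n=k=1$ is the model of Bachoc et al. (2022). For a horizon $T$ we write $B=\sum_{t\le T}b_t$ and $b=\max_{t\le T}b_t$.

To *evaluate $f_i$ at a point to width $\delta$* means to keep investing there until an interval of length at most $\delta$ is returned. This needs no knowledge of $c_i$ or $\alpha$, and costs at most $(c_i/\delta)^{1/\alpha}+b$.

## 3 Two-Barrier Search

We use the following constants, which we have not tried to optimize:
$$m=k+1,\quad \eta=\frac1{16m},\quad r=\frac1{64m^{3/2}},\quad A=3+m\ln\frac{4m}{r},\quad M=2^{35}m^6,\quad N=\frac{16AM^2}{\eta^2}.$$

**Barriers.** Call a closed convex set *proper* if it has non-empty interior and contains no line. The *universal barrier* of a proper set $S$ is
$$\phi_S(z)=\ln\operatorname{vol}\big((S-z)^\circ\big)$$
on $\operatorname{int}S$, and $+\infty$ elsewhere. Here $^\circ$ denotes the polar. Enlarging $S$ decreases $\phi_S$. The Hessian of $\phi_S$ at $z$ defines the *local norm* $\|\cdot\|_z$, with dual norm $\|\cdot\|_z^*$.

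**State.** Let $K_i\subset\mathbb R^m$ be the epigraph of $f_i$, and let $\mathbf e=(0,\dots,0,1)$. The algorithm keeps a scale $\mu>0$ and proper sets $I_i\subset K_i\subset O_i\subset D_i\times\mathbb R$. Given positive weights $w_i$ summing to one, it solves the two problems
$$\Psi^+=\min\Big\{\frac{H(y)}\mu+\sum_iw_i\phi_{I_i}(x_i,y_i)\Big\},\qquad \Psi^-=\min\Big\{\frac{H(y)}\mu+\sum_iw_i\phi_{O_i}(x_i,y_i)\Big\}$$
over $x\in P$ and $y\in\mathbb R^n$. Let $z_i^\pm=(x_i^\pm,y_i^\pm)$ be the blocks of the minimizers, and let $g_i^\pm$ be the gradients of the corresponding barriers at these points. The *potential* and the *score* of term $i$ are
$$\Gamma=\Psi^+-\Psi^-\ge0,\qquad G_i=\phi_{I_i}(z_i^+)+\langle g_i^+,\,z_i^-+\mu\mathbf e-z_i^+\rangle-\phi_{O_i}(z_i^-).$$

**Probes.** A *probe* of term $i$ at $z\in\operatorname{int}O_i$ makes at most $M^2$ evaluations of $f_i$, each to width $\mu/M$. Using the local norm of $O_i$ at $z$, it returns one of the following:

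- **(in)** a polyhedron $Z\subset K_i$, with recession cone $\mathbb R_+\mathbf e$, that contains the ball of radius $r$ around $z+\mu\mathbf e$;
- **(out)** a vector $a\ne0$ such that $K_i\subset\{z+u:\langle a,u\rangle\le\eta\|a\|_z^*\}$.

We construct probes in Appendix A.2.

**Initialization.** Let $p_i$ minimize $\phi_{D_i}$, and let $x^0$ minimize $\sum_iw_i\phi_{D_i}(x_i)$ over $P$. The *stencil* of an interior point $x$ of $D_i$ consists of the $2k$ points $x\pm e_j/2$, where $e_1,\dots,e_k$ is orthonormal for the local norm of $D_i$ at $x$.

We query $f_i$ at $p_i$ and on the stencils of $p_i$ and $x_i^0$. Among these $4k+1$ intervals, let $U_i$ be the largest upper endpoint and $U_i-V_i$ the smallest lower endpoint. Let $Q_i$ be the convex hull of the stencil of $x_i^0$. Set
$$\ell_i=U_i-9k^{3/2}V_i,\qquad O_i=D_i\times[\ell_i,\infty),\qquad I_i=Q_i\times[U_i,\infty),\qquad \mu_0=\max_i(U_i-\ell_i).$$
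We show in Appendix A.3 that $f_i\ge\ell_i$. So if $\mu_0=0$, then $x^0$ is optimal, and we record $(x^0,H(U))$ and idle.

> **Algorithm 1 (one run).** Initialize, set $\mu=\mu_0$, and repeat:
> 1. Compute $z^+$, $z^-$ and $\Gamma$. Record the pair $(x^+,H(y^+))$.
> 2. If $\Gamma>A$, choose $i\in\arg\max_jG_j$ and probe term $i$ at $z_i^-$. On (in), replace $I_i$ by $\operatorname{conv}(I_i\cup Z)$. On (out), intersect $O_i$ with the half-space.
> 3. If instead $\Gamma\le A$, end the current *phase* and halve $\mu$.

**The any-time algorithm.** Two-Barrier Search with input weights $w$ executes successive runs of Algorithm 1 with the weights $\bar w_i=(w_i+1/n)/2$. The first round is arbitrary.

A run that starts when the cumulative budget is $\beta$ invests in each initial point of term $i$ until it has spent $\bar w_i\beta/(4k+1)$ or more there. The run is replaced by a new one as soon as the cumulative budget reaches $4\beta$. Each phase ends with one arbitrary round, so that time always advances.

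The recommendation is the point with the smallest recorded value so far. Before the first record, it is any point of $P$.

## 4 Upper bound

**Theorem 1.** *Suppose that Assumption 1 holds. Let $w$ be positive weights summing to one, and put $\kappa=\max_ic_i/w_i^\alpha$. For every horizon $T$, Two-Barrier Search satisfies*
$$F(R_T)-F^\star\le C_k\,\kappa\left(\frac{C_k(1+\alpha)}{B}\right)^{\alpha}+C_k\,\Omega\,\exp\left(-\frac{B}{C_k\,n\,b}\right),\tag{1}$$
*where $C_k=O(k^{16})$ depends only on $k$.*

The algorithm knows none of $c_i$, $\alpha$, $\Omega$, $B$ and $T$. We make three remarks.

First, if all $c_i$ equal $c$, uniform weights give the leading term $O(c(n/B)^\alpha)$. Splitting $B$ evenly among the terms at one *given* point determines $F$ there to within $c(n/B)^\alpha$. Searching therefore costs a constant times evaluating, for every $n$ and every $P$. As in the univariate case, the size of the functions enters only through the second term, which vanishes as $b\to0$.

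Second, known differences in speed can be exploited. For the maximum, taking $w_i\propto c_i^{1/\alpha}$ gives $\kappa=(\sum_ic_i^{1/\alpha})^\alpha$. For a plain sum $\sum_if_i$, apply the theorem to the terms $f_i/w_i$ and the aggregator $\sum_iw_iy_i$, with $w_i\propto c_i^{1/(1+\alpha)}$. This gives $\kappa=(\sum_ic_i^{1/(1+\alpha)})^{1+\alpha}$.

Third, with exact values and unit budgets, (1) shows that $O(n\ln(2/\varepsilon))$ evaluations give error $\varepsilon\Omega$, for fixed $k$.

The theorem rests on a bound for each individual phase.

**Proposition 1.** *Run Algorithm 1 with positive weights $w$ summing to one, and with arbitrary valid intervals in the initialization. Then every phase, with its scale $\mu$, has the following properties.*

1. *Throughout the phase, $y^+\ge f(x^+)$ and $H(y^+)\le F^\star+9A\mu$.*
2. *If the phase makes $N_i$ evaluations of $f_i$, then $\sum_iw_iN_i\le N$.*

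*Proof sketch.* The optimality of $z^+$ implies that the weighted average of the scores is at least $\Gamma-1$. So while $\Gamma>A$, some term has a large score, and the algorithm can identify it without any query.

Probing this term always helps. An (out) answer raises $\Psi^-$. An (in) answer lowers $\Psi^+$, because the score was large. Either way, $\Gamma$ drops by at least $w_i\eta^2/4$.

The potential also bounds the optimization error, in units of $\mu$. Consequently, halving $\mu$ raises $\Gamma$ from at most $A$ to at most $4A$, so each phase is short. Theorem 1 follows because the cost of an evaluation grows geometrically from one phase to the next. ∎

The complete proofs are in Appendix A.

## 5 Lower bound

Both terms of (1) are needed, already for uncoupled univariate terms. In this sense, coupling costs at most a constant factor.

**Theorem 2.** *Let $k=1$, $D_i=[-1,1]$ and $P=[-1,1]^n$.*

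*(a) Let $w$ be positive weights summing to one, and let $c_i=\kappa w_i^\alpha$ with $\kappa>0$. Let $H$ be an aggregator with $H(0)=0$ and $H(y)\ge\sum_iw_iy_i$. For every sequence of budgets with sum $B$ and every possibly randomized algorithm, there are affine terms and an environment satisfying Assumption 1 such that*
$$\mathbb E\,F(R_T)-F^\star\ge\frac{\kappa}{4(2B)^\alpha}.$$

*(b) Let $H$ be the average, let all values be exact, and let $b_t=b$ for all $t$. For every $\Omega>0$ and every deterministic algorithm, there are convex terms with values in $[0,\Omega]$ such that*
$$F(R_T)-F^\star\ge\frac\Omega8\cdot8^{-B/(nb)}.$$

Part (a) matches both values of $\kappa$ in the second remark after Theorem 1, for arbitrary positive $c_i$.

*Proof.* (a) We use independent copies of the affine instance of Bachoc et al. (2022). Put $a=\kappa/(2B)^\alpha$ and $f_i(x)=a(1+\sigma_ix)/2$, with independent uniform signs $\sigma_i$. Then $F^\star=0$.

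The environment answers $[0,a]$ while the total invested in term $i$ is at most $2w_iB$. Afterwards it gives exact values, and we call the term *revealed*. This respects Assumption 1, since $c_i/(2w_iB)^\alpha=a$.

The revealed terms have total weight at most $1/2$. Flipping the sign of an unrevealed term leaves the transcript unchanged. Hence
$$\mathbb E\,F(R_T)\ge\sum_iw_i\,\mathbb E f_i(R_{T,i})\ge\frac a2\sum_iw_i\,\mathbb P(i\text{ is not revealed})\ge\frac a4 .$$
Some choice of signs does at least as badly as this average.

(b) Take $\Omega=1$. We use a classical resisting oracle (Nemirovski and Yudin, 1983) in each coordinate, starting from $|x|$.

After $j$ queries, the current convex function equals $v+s|x-x_0|$ on an active interval $[x_0-\rho,x_0+\rho]$. We have $s\rho=8^{-j}$, and no query lies in the interior of this interval. When a new query $X$ arrives, rescale so that the function is $|x|$ on the active interval $[-1,1]$. By symmetry, assume $X\le0$.

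Replace the function by its maximum with $\frac38+\frac12|x-\frac14|$, and answer with the new value at $X$. This changes nothing for $|x|\ge1$, where the old function is at least $|x|$ by convexity. The invariant now holds on $[0,\frac12]$, with $s\rho$ divided by $8$.

Treat the recommendation as one last query. If term $i$ received $T_i$ queries, its error is at least $8^{-T_i-1}$. Since $\sum_iT_i=B/b$, Jensen's inequality concludes the proof. ∎

## 6 When the optimizer chooses the budgets

In this section the optimizer chooses each $b_t$, so there is no granularity. It also knows $\alpha$ and the constants $c_i>0$. For $s\in(0,\infty)^n$, put
$$\operatorname{cost}(s)=\sum_i(c_i/s_i)^{1/\alpha}.$$
The letter $C$ denotes constants that depend only on $k$ and $\alpha$.

**Lemma 1.** *Let $\delta\in(0,\infty)^n$. Let $H\colon\mathbb R^n\to\mathbb R$ be convex and nondecreasing, with $H(y+s\delta)\le H(y)+s$ for $s\ge0$. With budget at most $C\operatorname{cost}(\delta)$, one can find $x\in P$ and $y\ge f(x)$ such that $H(y)\le\inf_PH\circ f+1$.*

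*Proof.* Divide $f_i$ and $c_i$ by $\delta_i$, so that $H$ becomes an aggregator. Run Algorithm 1 with $w_i=(c_i/\delta_i)^{1/\alpha}/\operatorname{cost}(\delta)$, making the initial evaluations to width $1$. Stop as soon as $9A\mu\le1$. By Proposition 1, the output is as required, and a phase costs at most $N(M/\mu)^{1/\alpha}\operatorname{cost}(\delta)$. These bounds form a geometric sum over scales $\mu>1/(9A)$. ∎

### 6.1 Competing with the cheapest certificate

Theorem 1 pays for every term, even those that are irrelevant near the optimum. We now compete with the best allocation for the instance. For a target $\gamma$, define
$$B^\star(\gamma)=\inf\big\{\operatorname{cost}(s):\ x\in P,\ s\in(0,\infty)^n,\ H(f(x)+s)\le\gamma\big\}.$$
For the maximum, this is the infimum of $\sum_i\big(c_i/(\gamma-f_i(x_i))\big)^{1/\alpha}$ over the points with $F(x)<\gamma$. We say that a point is *certified* if its objective value is at most $\gamma$ for all convex terms consistent with the intervals received.

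**Theorem 3.** *Suppose that $B^\star(\gamma)<\infty$. Given $\gamma$ and any $B_0>0$, a deterministic algorithm finds a certified point with budget at most $C\ln(2n)\max\{B_0,B^\star(\gamma)\}$. Conversely, on every instance, some environment prevents any algorithm from certifying a point with budget less than $B^\star(\gamma)$.*

*Proof.* For the converse, let the environment return $[f_i(X),\,f_i(X)+c_i/\mathfrak B^\alpha]$. Suppose that the total spent is less than $B^\star(\gamma)$. Choose positive upper bounds $B_i$ on the amounts spent on the terms, with $\sum_iB_i<B^\star(\gamma)$, and put $s_i=c_i/B_i^\alpha$. The terms $f_i+s_i$ are consistent with all answers, and $H(f(x)+s)>\gamma$ on all of $P$.

For the upper bound we may assume that $H$ is not constant. Try the guesses $B=B_0,2B_0,4B_0,\dots$ in turn. For a given guess, define the convex set $\mathcal C=\{s:\operatorname{cost}(s)\le B\}$ and the vectors
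$$\rho^j=2^{-j}(n/B)^\alpha(c_1,\dots,c_n).$$
Start from $s^0=\rho^0\in\mathcal C$. Given $s^j\in\mathcal C$, put $\delta=s^j/8$ and
$$\mathcal T_j=\{y:\ H(y+s/2-\rho^{j+1})\le\gamma\text{ for some }s\in\mathcal C\},\qquad H_j(y)=\inf\{\lambda:\ y-\lambda\delta\in\mathcal T_j\}.$$
The set $\mathcal T_j$ is convex, downward closed, non-empty and different from $\mathbb R^n$. So $H_j$ is finite and satisfies the hypothesis of Lemma 1.

Apply the lemma to $H_j$, at cost at most $CB$, obtaining $x^{j+1}$ and $y\ge f(x^{j+1})$. If $H_j(y)\ge0$, abandon the guess. Otherwise $y\in\mathcal T_j$, and we let $s^{j+1}\in\mathcal C$ witness this.

Stop after $J=\lceil\alpha\log_2n\rceil+1$ steps. Every $s\in\mathcal C$ has $s_i\ge c_iB^{-\alpha}$, so $s^J/2\ge\rho^J$. Hence the last $y$ satisfies $H(y)\le\gamma$, and $x^J$ is certified.

It remains to show that a guess $B>B^\star(\gamma)$ is never abandoned. Choose $x^\star\in P$ and $s^\star\in\mathcal C$ with $H(f(x^\star)+s^\star)\le\gamma$. Taking $x^0=x^\star$, at every step reached we have
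$$H\big(f(x^j)+s^j/2-\rho^j\big)\le\gamma .$$
By convexity and monotonicity, the midpoint $x$ of $x^j$ and $x^\star$ satisfies
$$H\big(f(x)+s^j/4+s^\star/2-\rho^{j+1}\big)\le\gamma .$$
Thus $f(x)+2\delta\in\mathcal T_j$, so $\inf_PH_j\circ f\le-2$. Lemma 1 then returns $y$ with $H_j(y)\le-1$. ∎

### 6.2 Unknown constraints

Let $F_0=H_0\circ f$ and $F_1=H_1\circ f$ for two aggregators $H_0,H_1$. Suppose that $\{x\in P:F_1(x)\le0\}$ is non-empty, and let $\mathrm{OPT}$ be the infimum of $F_0$ on this set. An *$\varepsilon$-solution* is a point $x\in P$ with $F_0(x)\le\mathrm{OPT}+\varepsilon$ and $F_1(x)\le\varepsilon$.

**Theorem 4.** *Suppose that $c_i=c$ and $|f_i|\le\Omega$ for all $i$, with $\Omega$ known and $\Omega/\varepsilon$ larger than a universal constant.*

*(a) A deterministic algorithm finds an $\varepsilon$-solution with budget at most $Cn(c/\varepsilon)^{1/\alpha}\ln\ln(\Omega/\varepsilon)$.*

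*(b) Already for $n=2$, $k=1$ and $\Omega$-Lipschitz terms on $[0,1]$, any algorithm that succeeds with probability at least $1/2$ on every instance needs a worst-case budget of at least $C^{-1}(c/\varepsilon)^{1/\alpha}\ln\ln(\Omega/\varepsilon)$.*

So with a constraint, the dependence on the Lipschitz constant survives even when budgets are infinitely divisible.

*Proof.* (a) We use the level-set reformulation (see, e.g., Aravkin et al., 2019). The function
$$\sigma(\gamma)=\inf_P\max\{F_0-\gamma,\,F_1\}$$
is convex and 1-Lipschitz, and $\sigma(\gamma)\le0$ for $\gamma\ge\mathrm{OPT}$. By Lemma 1, with budget $Cn(c/\lambda)^{1/\alpha}$ we can *test* a level $\gamma$ at accuracy $\lambda$. This gives a point $x$ and a number $v$ with
$$\max\{F_0(x)-\gamma,\,F_1(x)\}\le v\le\sigma(\gamma)+\lambda .$$
Call the level *low* if $v>\lambda$, which implies $\gamma<\mathrm{OPT}$. Otherwise call it *high*, which implies $\sigma(\gamma)\le\lambda$.

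We maintain $\gamma\le\mathrm{OPT}$ and a bound $\sigma(\gamma)\le\rho$. Initially $\gamma=H_0(-\Omega\mathbf 1)$ and $\rho=2\Omega$, and we always have $\mathrm{OPT}\le\gamma+2\Omega$. In each stage, take $\lambda=\rho/4$ and consider the levels $\gamma+2^j\lambda$ for $0\le j\le\lceil\log_2(2\Omega/\lambda)\rceil$. The last one is high.

If the first one is high, then $\sigma(\gamma)\le\rho/2$. Otherwise, binary search finds a low index $j$ such that $j+1$ is high. By convexity,
$$\sigma(\gamma+2^j\lambda)\le(\rho+\lambda)/2=5\rho/8,$$
and we move $\gamma$ to this level. In both cases we replace $\rho$ by $5\rho/8$.

While $\rho>\varepsilon/2$, a stage uses $O(\ln\ln(\Omega/\varepsilon))$ tests, and their costs grow geometrically across stages. Once $\rho\le\varepsilon/2$, a test of $\gamma$ at accuracy $\varepsilon/2$ returns an $\varepsilon$-solution.

(b) Let both terms share one variable $x\in[0,1]$, and let the objective be $\Omega x$. Let $q$ be the largest integer with $(5q)^q\le\Omega/\varepsilon$. For $j\in[q]$, define
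$$a_j=(5q)^{j-q-1},\qquad h_j(x)=\varepsilon\Big(3-\frac jq-\frac x{a_j}\Big),\qquad f^{(j)}=\max\{0,h_1,\dots,h_j\}.$$
Instance $j$ has the constraint $f^{(j)}\le0$. Since $a_1\ge\varepsilon/\Omega$, these functions are $\Omega$-Lipschitz. Their values lie in $[0,3\varepsilon]$.

The point $3a_j$ is feasible for instance $j$, and $f^{(j)}(x)\le\varepsilon$ forces $x\ge a_j$. So every $\varepsilon$-solution of instance $j$ lies in $[a_j,4a_j]$. These intervals are disjoint.

For fixed $x$, the numbers $f^{(j)}(x)$ take at most three values. They vanish when $a_j\le x/3$. They are all equal when $a_j\ge qx$, since then $h_{j'}(x)\le h_j(x)$ for all $j'>j$. At most one index remains.

The environment evaluates the objective exactly. For the constraint, it answers $[0,3\varepsilon]$ while the budget in the point is at most $(c/3\varepsilon)^{1/\alpha}$, and gives the exact value afterwards. With total budget $B$, at most $p=B(3\varepsilon/c)^{1/\alpha}$ points receive exact constraint values.

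For each fixed random seed there are therefore at most $3^p$ transcripts, and each solves at most one instance. Success with probability $1/2$ requires $3^p\ge q/2$. Finally, $\ln q$ is of order $\ln\ln(\Omega/\varepsilon)$. ∎

## 7 Conclusions

For convex terms of bounded dimension that can be queried separately, a known convex coupling costs only a constant factor in the budget model. The leading error term involves no Lipschitz constant and no logarithm, and it is optimal for sums and maxima. An unknown constraint marks the limit of this phenomenon, at a doubly logarithmic price.

Our constants are large and we do not count computation, so these are statements about evaluation complexity. We do not know the best dependence on $k$, whether the factor $\ln(2n)$ in Theorem 3 is needed, or whether the factors $n$ and $\ln\ln(\Omega/\varepsilon)$ in Theorem 4 must multiply.

## A Full proof of Theorem 1

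### A.1 Three lemmas on the universal barrier

For a proper set $S\subset\mathbb R^m$, the function $\phi=\phi_S$ is an $m$-self-concordant barrier (Lee and Yue, 2021). In particular, it is smooth and convex on $\operatorname{int}S$ and tends to infinity at the boundary.

Fix $z\in\operatorname{int}S$, and write $g=\nabla\phi(z)$ and $\|\cdot\|=\|\cdot\|_z$. We use the following standard consequences (Nesterov, 2018, Chapter 5).

- **(S1)** If $\|u\|<1$, then $z+u\in\operatorname{int}S$.
- **(S2)** $\|g\|^*\le\sqrt m$, and $\langle g,u\rangle\le m$ whenever $z+u\in S$.
- **(S3)** $\phi(z+u)\ge\phi(z)+\langle g,u\rangle+\|u\|-\ln(1+\|u\|)$.
- **(S4)** $\langle\nabla\phi(z+u)-g,u\rangle\ge\|u\|^2/(1+\|u\|)$ whenever $z+u\in\operatorname{int}S$.

We also use Grünbaum's inequality: under a log-concave density, a closed half-space containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007). Lemma 2 holds in every dimension $m\ge1$.

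**Lemma 2.**

*(a) If $z+u\in S$, then $\|u\|\le4m-2\langle g,u\rangle$.*

*(b) If a proper set $S'$ contains the $\|\cdot\|$-ball of radius $\rho$ around $z'$, then $\phi_{S'}(z')\le\phi(z)+m\ln(4m/\rho)$.*

*(c) If $z'\in S$, then $\phi((z+z')/2)\le\phi(z)+m\ln2$.*

*Proof.* (a) Put $s=\|u\|$. If $s\le2$, the claim follows from (S2). Otherwise let $g'=\nabla\phi(z+u/s)$. By (S4), $\langle g'-g,u\rangle\ge s/2$. By (S2) at $z+u/s$, we have $(1-1/s)\langle g',u\rangle\le m$. Hence $s/2\le2m-\langle g,u\rangle$.

(b) Let $E$ be the dual unit ball. By (a), $(S-z)^\circ\supset(2g+E)/(4m)$. On the other hand, $(S'-z')^\circ\subset E/\rho$. Comparing volumes gives the claim.

(c) By convexity, $S-(z+z')/2\supset(S-z)/2$. ∎

**Lemma 3 (cuts).** *Let $S'\subset S$ be proper and contained in $\{z+u:\langle a,u\rangle\le\eta\|a\|^*\}$, where $a\ne0$. Then for all $u$,*
$$\phi_{S'}(z+u)\ge\phi(z)+\langle g,u\rangle+\eta^2/4 .$$

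*Proof.* If $\|u\|\ge\eta$, use $\phi_{S'}\ge\phi$, (S3) and $\eta-\ln(1+\eta)\ge\eta^2/4$.

Now suppose that $\|u\|<\eta$ and $z+u\in\operatorname{int}S'$. By (S1), all points of $L=(S-z-u)^\circ$ have dual norm less than $2$. The convex set $(S'-z-u)^\circ$ contains $L$ and the point $q=a/(2\eta\|a\|^*)$, whose dual norm is $8m$. It therefore also contains
$$\Big(1-\frac1{2m}\Big)L+\frac q{2m}.$$
Points of this set have dual norm greater than $2$, so it is disjoint from $L$. Its volume is at least $\operatorname{vol}(L)/2$. Thus $\phi_{S'}(z+u)\ge\phi(z+u)+\ln(3/2)$, and the convexity of $\phi$ finishes the proof. ∎

**Lemma 4 (growth).** *Let $S'\supset S$ be proper. If $\phi_{S'}(z')\le\phi(z)+\langle g,z'-z\rangle-2$ for some $z'$, then $\phi_{S'}(z)\le\phi(z)-1/4$.*

*Proof.* Let $h_S$ be the support function of $S$. Then
$$m!\,e^{\phi(z)}=\int e^{\langle v,z\rangle-h_S(v)}\,dv .$$
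Let $v$ be a random vector with density proportional to this integrand. The density is log-concave, and differentiating the identity shows that $\mathbb Ev=g$.

Put $Y=e^{h_S(v)-h_{S'}(v)}\in[0,1]$. The same identity for $S'$ gives
$$\mathbb E\,Y=e^{\phi_{S'}(z)-\phi(z)},\qquad \mathbb E\big[Ye^{\langle v-g,z'-z\rangle}\big]=e^{\phi_{S'}(z')-\phi(z)-\langle g,z'-z\rangle}\le e^{-2}.$$
By Grünbaum's inequality, $\langle v-g,z'-z\rangle\ge0$ with probability at least $1/e$. Hence $\mathbb E\,Y\le1-e^{-1}+e^{-2}<e^{-1/4}$. ∎

### A.2 Construction of a probe

We drop the index $i$. Take the origin at $z$, and choose a basis $e_1,\dots,e_m$ that is orthonormal for the local norm of $O$ at $z$, with $e_m=\mathbf e/\|\mathbf e\|_z$. Write points as $(\xi,\zeta)\in\mathbb R^k\times\mathbb R$, and write $|\cdot|$ for the norm, which is now Euclidean.

In these coordinates, $K$ is the epigraph of a convex function $\tilde f(\xi)$, obtained from $f$ by known affine transformations. By (S1) and $O\subset D\times\mathbb R$, it is defined for all $|\xi|<1$. The point $z+\mu\mathbf e$ becomes $(0,\Delta)$, with $\Delta=\mu\|\mathbf e\|_z$. An evaluation to width $\mu/M$ gives an interval for $\tilde f(\xi)$ of length at most $\delta=\Delta/M$. Put $h=\eta/4=r\sqrt m$.

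**Step 1: test for (in).** Evaluate $\tilde f$ at the points $\pm he_j$, $j\le k$. Let $U$ be the largest upper endpoint, attained at $\xi_0$. By convexity,
$$Z=\{(\xi,\zeta):|\xi|_1\le h,\ \zeta\ge U\}\subset K .$$
If $U\le\Delta-h$, then $Z$ contains the ball of radius $r$ around $(0,\Delta)$, and we return (in). From now on, assume $U>\Delta-h$.

**Step 2: a Lipschitz gauge.** Put
$$d=U+2h-2\delta\ge h+\Delta/2,\qquad p=(0,U+d),\qquad q=(2\xi_0,-2h),$$
and define
$$\pi(u)=\inf\{s>0:\ p+(u-p)/s\in K\}.$$
The set $Z$ contains the ball of radius $r$ around $p$. So $\pi$ is convex and $1/r$-Lipschitz, and $\pi\le1$ on $K$.

The midpoint of $p$ and $q$ is $(\xi_0,U-\delta)$. It is not interior to $K$, because $\tilde f(\xi_0)\ge U-\delta$. Hence $\pi(q)\ge2$. Moreover, $q-p=(2\xi_0,-2d-2\delta)$ and $d\ge2\delta$, so $p+(q-p)/3\in Z$ and $\pi(q)\le3$. Therefore
$$3/2\le\pi(u)\le7/2\qquad\text{whenever }|u-q|\le r/2 .$$

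For such $u$, we estimate $\pi(u)$ by bisection on $s\in[1,4]$. Write $v=p+(u-p)/s=(\xi,\zeta)$. Then $|\xi|\le2h+r/2<1$, so we may evaluate $\tilde f(\xi)$.

- If the upper endpoint is at most $\zeta$, then $v\in K$ and $\pi(u)\le s$.
- Otherwise $v-\delta e_m\notin K$. Since $p-de_m\in K$, the subadditivity of gauges gives $\pi(v)\ge1-\delta/d\ge1-2/M$. Hence $\pi(u)=s\,\pi(v)\ge s-8/M$.

So $\lceil\log_2M\rceil$ evaluations determine $\pi(u)$ to within $\tau=11/M$.

**Step 3: find a nearly smooth point.** Put
$$W(u)=\pi(u)-4|u-q|^2/r^2,\qquad \sigma=r\sqrt\tau/2\le r/4 .$$
Start at $u=q$. At each iteration, estimate $W$ at $u$ and at its $2m$ neighbors $u\pm\sigma e_j$. Move to a neighbor whose estimate exceeds that of $u$ by more than $3\tau$, and stop if there is none.

Each move raises $W$ by more than $\tau$. The inequality $W(u)\ge W(q)$ and the Lipschitz bound imply $|u-q|\le r/4$ and $W(u)-W(q)\le1/4$. So all estimated points lie within $r/2$ of $q$, and there are at most $1/(4\tau)$ moves. The total number of evaluations is at most
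$$2k+\big(1+M/44\big)(2m+1)\lceil\log_2M\rceil\le M^2 .$$

At the final point, $W(u\pm\sigma e_j)\le W(u)+5\tau$ for every $j$. Since $4\sigma^2/r^2=\tau$, this gives
$$\pi(u+\sigma e_j)+\pi(u-\sigma e_j)-2\pi(u)\le12\tau .$$
Let $a^0$ be a subgradient of $\pi$ at $u$. Each of its coordinates lies between the corresponding backward and forward difference quotients. Let $\hat a$ be the vector of estimated forward quotients. Then
$$|\hat a-a^0|\le\frac{14\tau\sqrt m}{\sigma}=1792\,m^2\sqrt{11/M}\le\theta,\qquad\text{where }\theta=\frac1{28m}.$$

**Step 4: return (out).** For $v\in K$ we have $\langle a^0,v-u\rangle\le\pi(v)-\pi(u)\le-1/2$. Also $|u|\le2\sqrt2\,h+r/4\le\eta$. Hence
$$\langle\hat a,v\rangle\le\eta|\hat a|-\tfrac12+\theta(1+|v|).$$
This is not yet a half-space, because the error grows with $|v|$. However, $K\subset O$, so Lemma 2(a) gives $|v|\le4m-2\langle g,v\rangle$, where $g=\nabla\phi_O(z)$.

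Put $a=\hat a+2\theta g$. Using $|g|\le\sqrt m$, we obtain for all $v\in K$
$$\langle a,v\rangle\le\eta|a|-\tfrac12+\theta\big(1+4m+2\sqrt m\big)\le\eta|a|-\tfrac14 .$$
Since $K$ is non-empty, $a\ne0$, and we return (out). ∎

### A.3 Proof of Proposition 1

**The initial sets are valid.** By (S1), the stencils lie in $D_i$. By convexity, $I_i\subset K_i$.

The gradient of $\phi_{D_i}$ vanishes at $p_i$. So Lemma 2(a), in dimension $k$, shows that $D_i$ lies within local distance $4k$ of $p_i$. In the basis of the stencil, any subgradient of $f_i$ at $p_i$ has coordinates in $[-2V_i,2V_i]$. Hence
$$f_i\ge U_i-V_i-8k^{3/2}V_i\ge\ell_i ,$$
that is, $K_i\subset O_i$. The updates preserve the inclusions $I_i\subset K_i\subset O_i$ and keep the sets proper.

**The minimizers exist.** For a convex body $Q\subset\mathbb R^k$, the polar of $Q\times[\ell,\infty)-(x,y)$ is a pyramid with base $(Q-x)^\circ$ and height $1/(y-\ell)$. Thus
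$$\phi_{Q\times[\ell,\infty)}(x,y)=\phi_Q(x)-\ln(y-\ell)-\ln m .\tag{2}$$
All our sets lie in $D_i\times[\ell_i,\infty)$, so their barriers are at least $-\ln(y_i-\ell_i)$ minus a constant.

Since $H$ is nondecreasing and depends on every coordinate, for each $i$ it has a nonnegative subgradient with positive $i$-th entry. Averaging the corresponding affine minorants gives one whose slopes are all positive. Both objectives are therefore coercive. They are also lower semicontinuous, and finite at $(x^0,y)$ for large $y$. So both minima are attained.

For all $z=(x,y)$ with $x\in P$, the first-order optimality conditions read
$$\frac{H(y)}\mu+\sum_iw_i\langle g_i^\pm,z_i-z_i^\pm\rangle\ge\frac{H(y^\pm)}\mu .\tag{3}$$

**The initial potential is at most $A$.** By (2), the initial outer problem separates in $x$ and $y$, so $x^-=x^0$. Use the point $(x^0,y^-+\mu_0\mathbf 1)$ in the inner problem. The shift raises $H/\mu_0$ by at most $1$, and $y_i^-+\mu_0-U_i\ge y_i^--\ell_i$.

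The set $Q_i$ contains the local ball of radius $1/(2\sqrt k)$ around $x_i^0$. By (2) and Lemma 2(b),
$$\Gamma\le1+k\ln(8k^{3/2})\le A .$$

**A probe of term $i$ lowers $\Gamma$ by at least $w_i\eta^2/4$.** Apply (3), with the sign $+$, to the point $(x^-,y^-+\mu\mathbf 1)$. Since $H(y^-+\mu\mathbf 1)\le H(y^-)+\mu$, we get
$$\sum_jw_jG_j\ge\Gamma-1 .$$
A probe is made only when $\Gamma>A$, so the selected term has $G_i\ge2+m\ln(4m/r)$.

Suppose that the answer is (in), and let $I_i'$ be the new inner set. By Lemma 2(b) and the bound on $G_i$,
$$\phi_{I_i'}(z_i^-+\mu\mathbf e)\le\phi_{O_i}(z_i^-)+m\ln\frac{4m}r\le\phi_{I_i}(z_i^+)+\langle g_i^+,\,z_i^-+\mu\mathbf e-z_i^+\rangle-2 .$$
By Lemma 4, the inner barrier at $z_i^+$ drops by at least $1/4$. So $\Psi^+$ drops by at least $w_i/4$, while $\Psi^-$ is unchanged.

Suppose that the answer is (out). Apply Lemma 3 to term $i$ and convexity to the other terms. At any $z$ with $x\in P$, the new outer objective is at least
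$$\frac{H(y)}\mu+\sum_jw_j\Big(\phi_{O_j}(z_j^-)+\langle g_j^-,z_j-z_j^-\rangle\Big)+\frac{w_i\eta^2}4 .$$
By (3), this is at least $\Psi^-+w_i\eta^2/4$. In this case $\Psi^+$ is unchanged.

**The potential bounds the error.** Let $\underline H$ be the infimum of $H(y)$ over all $z=(x,y)$ with $x\in P$ and $z_i\in O_i$ for every $i$. Then $\underline H\le F^\star$.

For such a $z$, use the midpoint of $z$ and $z^+$ in the outer problem. By Lemma 2(c) and $\phi_{O_i}\le\phi_{I_i}$,
$$\Psi^-\le\frac{H(y)+H(y^+)}{2\mu}+\sum_iw_i\phi_{I_i}(z_i^+)+m=\Psi^+-\frac{H(y^+)-H(y)}{2\mu}+m .$$
Therefore
$$H(y^+)-\underline H\le2(\Gamma+m)\mu .\tag{4}$$

**Halving the scale.** Replacing $\mu$ by $\mu/2$ adds $H(y)/\mu$ to both objectives. This raises $\Psi^+$ by at most $H(y^+)/\mu$, and $\Psi^-$ by at least $\underline H/\mu$. A phase ends with $\Gamma\le A$, and $2m\le A$. So by (4), the next phase starts with
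$$\Gamma\le A+2(A+m)\le4A .$$

**Conclusion.** We have shown that $0\le\Gamma\le4A$ at all times. Then (4) gives $H(y^+)\le F^\star+9A\mu$. Since $z_i^+\in I_i\subset K_i$, we also have $y^+\ge f(x^+)$. This proves the first claim.

The weights of the probes in one phase sum to at most $16A/\eta^2$. Each probe makes at most $M^2$ evaluations, which proves the second claim. ∎

### A.4 Accounting for the budget

Every point of $P$ has error at most $\Omega$. So (1) holds when $B<32(4k+1)nb$, provided that $C_k\ge32(4k+1)$. Assume from now on that $B\ge32(4k+1)nb$.

The starting budgets $\beta,\beta'$ of two consecutive runs satisfy $4\beta\le\beta'<4\beta+b$. The first run ends before the cumulative budget reaches $5b$. Let $\beta$ be the starting budget of the last run that has ended by time $T$. Then $B<4\beta'<16\beta+4b$, so
$$\beta\ge B/32\ge(4k+1)nb .$$

This run received a budget of at least $3\beta$. Its initialization used at most $\beta+(4k+1)nb\le2\beta$. Since $\bar w_i\ge w_i/2$, its initial intervals had length at most $\kappa((8k+2)/\beta)^\alpha$. Hence
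$$\mu_0\le9k^{3/2}\Big(\Omega+2\kappa\big((8k+2)/\beta\big)^\alpha\Big).\tag{5}$$

If $\mu_0=0$, an optimal point was recorded with its exact value, and we are done. Otherwise the run spent at least $\beta$ in phases $0,\dots,j$, where $j$ is the last phase in which it invested. That phase has scale $\mu_j=2^{-j}\mu_0$. Each recorded value is an upper bound on $F$ at the recorded point. So, by Proposition 1,
$$F(R_T)-F^\star\le9A\mu_j .\tag{6}$$

We have $c_i^{1/\alpha}\le2\bar w_i\kappa^{1/\alpha}$ and $1\le2n\bar w_i$. Thus one evaluation of $f_i$ at scale $\mu$ costs at most
$$2\bar w_i\big((M\kappa/\mu)^{1/\alpha}+nb\big).$$
By Proposition 1, a whole phase, including its extra round, costs at most $2N(M\kappa/\mu)^{1/\alpha}+3Nnb$. Summing over the phases and using $(1-2^{-1/\alpha})^{-1}\le2(1+\alpha)$, we get
$$\beta\le4N(1+\alpha)(M\kappa/\mu_j)^{1/\alpha}+3Nnb\,(j+1).$$
One of the two summands is at least $\beta/2$. Therefore
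$$\mu_j\le M\kappa\left(\frac{8N(1+\alpha)}\beta\right)^{\alpha}\qquad\text{or}\qquad\mu_j\le2\mu_0\,2^{-\beta/(6Nnb)} .$$
Combining this with (5), (6) and $\beta\ge B/32$ proves (1). Since $N=O(m^{15}\ln m)$ and $AM=O(m^7\ln m)$, we may take $C_k=O(k^{16})$. ∎
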